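# Universal approximation of trajectories by autonomous neural differential equations with a single delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural delay differential equations can represent input-output maps that are out of reach for ordinary differential equations of the same dimension. Existing universal approximation theorems for them prescribe only the terminal state. They also allow explicit time dependence, add a state or a delay, or tie the terminal time to the delay. We study the autonomous equation $\dot x(t)=f(x(t),x(t-\tau))$ in $\mathbb R^n$, with one fixed delay and constant initial histories. We prove that after a warm-up time its solutions approximate every continuous family of trajectories, uniformly on compact sets of times and initial states. The warm-up time is $\tau$ for $n\ge2$ and $2\tau$ for $n=1$, and neither value can be lowered. We also show that, for every delay and terminal time, the input-output maps of Lipschitz fields on a compact set are exactly the Lipschitz maps. We give no bound on the width of the networks.

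# Chapter 1. Introduction

## 1.1 Motivation

Solutions of a neural ordinary differential equation [2] that start at different points never meet, which limits the maps that the model can learn. One remedy is to enlarge the state [3, 4]. Another is to let the vector field depend on the past, which leads to neural delay differential equations (NDDEs).

Schlaginhaufen [1, Proposition 4.1] shows that every map $\mathbb R^n\to\mathbb R^n$ is the input-output map of a non-autonomous equation with one delay. Two questions remain. First, the field in that construction switches discontinuously at time $\tau$, whereas the models trained in [1] are continuous and autonomous. Second, as noted in [1, Section 4.4.2], modelling a dynamical system requires control of the whole trajectory.

The second question is the harder one. A family of trajectories has $n+1$ parameters, namely time and initial state, while the field sees only the pair $(x(t),x(t-\tau))$. The same pair can occur at different parameters with incompatible velocities, and such coincidences can survive small perturbations. For $n=1$ they can fill open subsets of the plane. Hence the field cannot be read off from the target.

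## 1.2 Prior work

In [1], time dependence is removed by adding a state variable, by setting the terminal time $T$ equal to $\tau$, or by using a second delay and a discontinuous field. Zhu, Guo and Lin [5] independently prove universal approximation for $T=\tau$. The strongest results known to us are those of Kuehn and Kuntz [6], who consider non-autonomous functional differential equations between two affine layers. They represent Lipschitz maps on bounded sets exactly when the product of delay and Lipschitz constant is large, and they find obstructions when it is small. All these results concern a single output time. Without delay, autonomous flows are not universal in the uniform norm even at a single time [7].

Whole trajectories are approximated in [8], where the model depends on time and the target solves an ordinary differential equation. Delay embeddings describe partial observations of smooth flows [1, 9], with a number of delays that grows with the dimension of the hidden dynamics.

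Our proofs borrow several ideas. Dividing a delay interval into slots is the time multiplexing of [10, 11], where it is driven by an external time-dependent signal. Shifted grids, such that each point is near the cell boundaries of only a few of them, go back to Kolmogorov [12]. Scalar encoding followed by a lookup table is used for narrow networks in [13]. Proposition 4.3(i) combines Brouwer's theorem with autonomy, as does the obstruction in [7]. The proof of Theorem 4.4 starts from the straight-line equation of [1].

## 1.3 Contribution

We consider autonomous equations with one prescribed delay and no additional states. The initial histories are constant, with values in a compact set.

Our main result, Theorem 4.1, states that every continuous family of trajectories can be approximated uniformly on $[a,T]$, provided that $a>\tau$ for $n\ge2$ and $a>2\tau$ for $n=1$. The target trajectories may cross, merge and separate again, and need not solve any differential equation. Proposition 4.3 shows that both thresholds are sharp. By Corollary 4.2, a continuous family that starts at the identity can be approximated on all of $[0,T]$, to any given accuracy, once the delay is small enough. Finally, Theorem 4.4 represents every Lipschitz map on a compact set exactly, with a Lipschitz field, for all $\tau,T>0$.

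Chapter 2 fixes the model. Chapter 3 contains the main construction, and Chapter 4 proves the results above.

# Chapter 2. Neural delay differential equations

This chapter introduces the notation and collects the standard facts that we need.

## 2.1 Model architecture

We write $|\cdot|$ for the maximum norm, $e_1,\dots,e_n$ for the unit vectors, and $t_+=\max\{t,0\}$. A *field* is a globally Lipschitz map $f:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. For $\tau>0$ and $\xi\in\mathbb R^n$, consider

$$
\dot x(t)=f(x(t),x(t-\tau))\quad(t\ge0),\qquad x(t)=\xi\quad(-\tau\le t\le0).\tag{2.1}
$$

The method of steps gives a unique global solution $x^f(t,\xi)$; see [14].

Fix a Lipschitz activation function that is not a polynomial, such as ReLU, tanh or swish. A *network* is a neural network $\mathbb R^{2n}\to\mathbb R^n$ with this activation, biases, and one hidden layer of arbitrary width. Every network is a field.

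Both classes are preserved by rescaling time and by translating and dilating the state. In the existence proofs we therefore assume that $\tau=1$ and that the initial states lie in $Q=[0,1]^n$.

## 2.2 Properties of solutions

By Gronwall's inequality, $x^f(T,\cdot)$ is Lipschitz. Besides the comparison principle for scalar ordinary differential equations, we use two classical theorems:

- A real Lipschitz function on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same Lipschitz constant [15]. Truncation also preserves its bounds.
- Networks are uniformly dense in the continuous maps on any compact set [16].

**Lemma 2.1** *Let $f$ be a field, let $K\subset\mathbb R^n$ be compact, and let $T,\varepsilon>0$. There is a network $\tilde f$ with $|x^{\tilde f}-x^f|<\varepsilon$ on $[0,T]\times K$.*

**Proof** Let $B$ be a closed ball containing all points within distance $1$ of the pairs $(x^f(t,\xi),x^f(t-\tau,\xi))$, for $(t,\xi)\in[0,T]\times K$. Choose a network with $|\tilde f-f|\le\rho$ on $B$. The error $u(t)=\max_{t'\le t}|x^{\tilde f}(t',\xi)-x^f(t',\xi)|$ satisfies
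$$u(t)\le\rho T+\operatorname{Lip}(f)\int_0^tu(t')\,dt'$$
as long as $u\le1$. For small $\rho$, Gronwall's inequality gives $u(T)\le\rho Te^{\operatorname{Lip}(f)T}<\min\{1,\varepsilon\}$. □

# Chapter 3. Tracking with a single delay

In this chapter we approximate targets that have a special initial segment. We first construct the field, then follow a solution through successive delay intervals, and finally estimate the error. Throughout, $\tau=1$ and $P\ge2$ is an integer.

## 3.1 Admissible targets

For $h:[0,P]\times[-1,2]^n\to\mathbb R^n$ and $t\ge1$, put $\Delta(t,\xi)=h_n(t,\xi)-h_n(t-1,\xi)$.

**Definition 3.1** *A Lipschitz map $h$ is admissible if there are $N\in\mathbb N$ and $v\in\mathbb R^n$, with $v_1\ge0$ and $v_n=0$, such that for every $\xi\in Q$:*

- *(A1) $h(t,\xi)=\xi+tv$ for $t\in[0,1]$.*
- *(A2) $\Delta(t,\xi)\ge0$ for all $t\in[1,2]$ with $(t-1)v_1\le4$.*
- *(A3) On each interval $[i/N,(i+1)/N]\subset[1,P]$, with $i$ an integer, $\Delta(\cdot,\xi)$ is a quadratic polynomial with leading coefficient $-1$.*

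For $n=1$ we must have $v=0$, so (A2) restricts the whole second delay interval. For $n\ge2$, a large $v_1$ confines it to a short interval. This is the origin of the two thresholds.

**Proposition 3.2** *For every admissible $h$ and every $\varepsilon>0$ there is a field $f$ with $|x^f-h|<\varepsilon$ on $[0,P]\times Q$.*

The proof occupies the rest of the chapter. We divide time into short frames. In most frames, the last coordinate of the solution pauses at a *code*, a number that is close to its target value and identifies the frame and a small cell containing $\xi$. One delay later, the field reads this code and steers the solution to the next one.

There are two difficulties. When the delayed state travels between codes, the field reads wrong information, and the solution must recover. Moreover, the field near $x_n=y_n$ is reserved for writing the first codes, and it can block the solution later. We place consecutive codes alternately above and below the target, so that the delayed state jumps over a blocked solution and releases it.

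## 3.2 Construction of the field

**Constants.** Let $L\ge1$ be an integer with $|h(t,\xi)-h(t',\xi')|\le L(|t-t'|+|\xi-\xi'|)$. Put $D=7\cdot2^PL$ and $S=14D$, and fix an integer
$$M>\max\{2SD,\ 4LPD/\varepsilon\}.$$
For $0\le k<P$, let $\theta_k=7(2^{k+1}-1)L/M$. Then
$$
M\theta_k\le D,\qquad S\theta_k<\tfrac12,\qquad \theta_k=2\theta_{k-1}+7L/M\quad(k\ge1).\tag{3.1}
$$
Let $m$ be a multiple of $3$, and set $\eta=1/m$, $\delta=\eta^2$ and $\sigma=\eta^4$. We take $m$ so large that
$$3\sigma<\delta\eta/2,\qquad (L+1)\sigma\le\eta/2,\qquad 6\delta\le\eta,\qquad \delta/S\le\theta_0\eta .$$
Eventually $m\to\infty$. Constants in $\mathcal O(\cdot)$ are independent of $m$ and $\xi$.

**Grids.** For integers $\ell\ge0$, let
$$\Lambda_\ell=\sigma\big(\mathbb Z^n+\ell\eta(1,\dots,1)\big)\cap[-1,2]^n,$$
so that $\Lambda_{\ell+m}=\Lambda_\ell$. Let $\phi(r)$ equal $1$ for $|r|\le\frac12-\frac\eta4$, vanish for $|r|\ge\frac12+\frac\eta4$, and be affine in between. Put $\phi_q(y)=\prod_i\phi((y_i-q_i)/\sigma)$. The functions $\phi_q$, $q\in\Lambda_j$, form a partition of unity on $Q$, and $\phi_q(y)\ne0$ implies $|y-q|\le\sigma$.

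We call $j\in\{0,\dots,m-1\}$ *ambiguous* for $\xi\in Q$ if more than one of these functions is nonzero at $\xi$. This requires some $\xi_i/\sigma-j\eta$ to lie within $\eta/4$ of $\mathbb Z+\frac12$. For each $i$, that happens for at most one $j$. Hence each $\xi$ has at most $n$ ambiguous indices.

**Codes.** Choose pairwise distinct real numbers $c(\ell,q)$, for $0\le\ell\le Pm$ and $q\in\Lambda_\ell$, such that
$$
\begin{aligned}
|c(\ell,q)-q_n-(\ell+\tfrac12)\delta\eta|&\le\sigma&&(\ell<m),\\
|c(\ell,q)-h_n(\ell\eta,q)-2L(-1)^\ell\eta|&\le\sigma&&(\ell\ge m).
\end{aligned}\tag{3.2}
$$
Choose $\kappa\in(0,\sigma]$ so that the closed intervals of radius $\kappa$ around these finitely many numbers are disjoint. There are bounded Lipschitz functions $g:\mathbb R\to\mathbb R$ and $G_i:\mathbb R\to[-L,L]$, $i<n$, such that
$$
g(u)=c(\ell,q),\qquad G_i(u)=\frac{h_i((\ell+1)\eta,q)-h_i(\ell\eta,q)}{\eta}\tag{3.3}
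$$
whenever $m\le\ell<Pm$, $q\in\Lambda_\ell$ and $|u-c(\ell-m,q)|\le\kappa$.

**Pauses.** Let $b\ge0$ be Lipschitz, supported in $[-\kappa,\kappa]$, and of integral $1$. Put $\mu_j=\eta$ for $j\le m-2$ and $\mu_{m-1}=\eta-\delta/S$. Define
$$
\varrho_j(u,y)=\mu_j\sum_{q\in\Lambda_j}\phi_q(y)\,b(u-c(j,q)),\qquad
\varrho=\sum_{j=0}^{m-1}\varrho_j,\qquad \alpha=\frac1{1+S\varrho}.
$$
By (3.2) and $3\sigma<\delta\eta/2$,
$$
\varrho_j(u,y)\ne0\quad\Longrightarrow\quad j\delta\eta<u-y_n<(j+1)\delta\eta\ \text{ and }\ y_1<3.\tag{3.4}
$$

**The field.** Let $\operatorname{sat}(r)=\max\{-1,\min\{r,1\}\}$. Choose a Lipschitz speed function $s:\mathbb R\to[S,M]$ with $s(r)=S$ for $|r|\le2D\eta$ and $s(r)=M$ for $|r|\ge3D\eta$. The cutoff
$$\chi=\operatorname{sat}\big((2-|x_n-y_n|/\delta)_+\big)\,\operatorname{sat}\big((4-y_1)_+\big)$$
equals $1$ if $|x_n-y_n|\le\delta$ and $y_1\le3$. It vanishes if $|x_n-y_n|\ge2\delta$ or $y_1\ge4$. Set
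$$
\begin{aligned}
f_n(x,y)&=s(x_n-y_n)\left[\chi\,\alpha(x_n,y)+(1-\chi)\operatorname{sat}\Big(\frac{g(y_n)-x_n}{\kappa}\Big)\right],\\
f_i(x,y)&=\chi\,v_i+(1-\chi)\,G_i(y_n)\qquad(i<n).
\end{aligned}
$$
All factors are bounded and Lipschitz, so $f$ is a field. It depends on $x$ only through $x_n$. Since $|v|\le L$, it satisfies
$$
|f_n|\le s(x_n-y_n)\le M,\qquad |f_i|\le L\quad(i<n).\tag{3.5}
$$

## 3.3 The first delay interval

Fix $\xi\in Q$, and write $x(t)=x^f(t,\xi)$, $y(t)=x(t-1)$, $z=x_n$ and $w=y_n$. Choose $q_\ell\in\Lambda_\ell$ with $\phi_{q_\ell}(\xi)>0$ and $q_{\ell+m}=q_\ell$, and let $c_\ell=c(\ell,q_\ell)$. By (3.2),
$$
|c_\ell-h_n(\ell\eta,\xi)|\le3L\eta\qquad(0\le\ell\le Pm),\tag{3.6}
$$
$$
2\eta\le(-1)^{\ell+1}(c_{\ell+1}-c_\ell)\le6L\eta\qquad(m\le\ell<Pm).\tag{3.7}
$$
We call $[k,k+1]$ *pass* $k$ and $[\ell\eta,(\ell+1)\eta]$ *frame* $\ell$. A frame $\ell$ in pass $k$ is *legible* if
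$$|z(t)-c_\ell|\le\kappa\qquad\text{for all }t\in[(\ell+\theta_k)\eta,(\ell+1)\eta].$$

**Lemma 3.3** *On $[0,1]$, the coordinate $z$ increases from $\xi_n$ to $\xi_n+\delta$, and $x_i(t)=\xi_i+tv_i$ for $i<n$. At most $n+1$ frames of pass $0$ are not legible. Moreover, $\alpha(z(t),y(t))=1$ for $t\in[1,2]$.*

**Proof** During pass $0$ we have $y=\xi$. As long as $z\in[\xi_n,\xi_n+\delta]$, we have $\chi=1$ and $\dot z=S\alpha(z,\xi)\in(0,S]$. The time needed to reach a level $u$ in this interval is therefore
$$\Theta(u)=\frac{u-\xi_n}S+\int_{\xi_n}^u\varrho(u',\xi)\,du'.$$
Each $\varrho_j(\cdot,\xi)$ has integral $\mu_j$, so (3.4) gives $\Theta(\xi_n+\delta)=\delta/S+\sum_j\mu_j=1$. This proves the first statement.

If $j\le m-2$ is not ambiguous, then $\varrho_j(\cdot,\xi)$ is supported in $[c_j-\kappa,c_j+\kappa]$. Since the supports are ordered by (3.4),
$$\Theta(c_j-\kappa)\le j\eta+\delta/S\le(j+\theta_0)\eta,\qquad \Theta(c_j+\kappa)\ge(j+1)\eta .$$
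Thus frame $j$ is legible.

On $[1,2]$ the function $y_1$ is nondecreasing, so the times with $y_1\le3$ form an initial interval. On that interval, $f_n$ takes the value $S\ge\dot w$ at $x_n=w+\delta$. Hence $w+\delta$ is a subsolution of the scalar equation for $z$, and the two agree at time $1$. It follows that $z\ge w+\delta$ there, so $\varrho=0$ by (3.4). For $y_1>3$, (3.4) gives $\varrho=0$ directly. □

## 3.4 Later delay intervals

For $m\le\ell\le Pm$, put $E_\ell=|z(\ell\eta)-c_\ell|/\eta$. Consider a frame $\ell$ in pass $k\ge1$, and let
$$J_\ell=[(\ell+\theta_{k-1})\eta,(\ell+1)\eta].$$
We call the frame *regular* if frame $\ell-m$ is legible and $|c_\ell-c_{\ell-m}|\ge3M\eta$. In that case $|w-c_{\ell-m}|\le\kappa$ and $g(w)=c_\ell$ on $J_\ell$. At every time in $J_\ell$ with $|z-c_{\ell-m}|\ge3\delta$, we therefore have $\chi=0$ and
$$
\dot z=s(z-w)\operatorname{sat}\big((c_\ell-z)/\kappa\big).\tag{3.8}
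$$
A regular frame is *free* if (3.8) holds throughout $J_\ell$. A regular frame is *locked* if $E_\ell\le7L$.

**Lemma 3.4** *The following hold in every pass $k\ge1$.*

- *(a) Every frame satisfies $E_{\ell+1}\le E_\ell+2M$.*
- *(b) A regular frame satisfies $E_{\ell+1}\le E_\ell+2D$.*
- *(c) A free frame satisfies $E_{\ell+1}\le\max\{E_\ell-5D,\,7L\}$.*
- *(d) A locked frame is legible, has $\chi=0$ throughout, and satisfies $E_{\ell+1}\le7L$.*
- *(e) Among any three consecutive regular frames of the pass, at least one is free.*

**Proof** (a) This follows from (3.5) and (3.7).

(b) In the part of the frame before $J_\ell$, the coordinate $z$ moves by at most $M\theta_{k-1}\eta\le D\eta$. On $J_\ell$, the distance $|z-c_\ell|$ can increase only while $|z-c_{\ell-m}|<3\delta$. At those times its value lies in a fixed interval of length $6\delta$, so its net increase is at most $6\delta\le\eta$. With (3.7), we obtain $E_{\ell+1}\le E_\ell+D+1+6L\le E_\ell+2D$.

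(c) Under (3.8), the distance $|z-c_\ell|$ never increases, and it decreases at speed at least $S$ while it exceeds $\kappa$. The interval $J_\ell$ has length at least $\eta/2$. At its end, the distance is therefore at most $\eta\max\{E_\ell+D-7D,\,1\}$. Now apply (3.7) and $6L\le D$.

(d) Throughout the frame, $|z-c_\ell|\le(7L+M)\eta$ and $|w-c_{\ell-m}|\le(M+1)\eta$. Regularity gives
$$|z-w|\ge(M-7L-1)\eta\ge3D\eta,$$
so $\chi=0$ and $s(z-w)=M$. At the start of $J_\ell$ we have $|z-c_\ell|\le(7L+M\theta_{k-1})\eta$. After a further time $(7L/M+\theta_{k-1})\eta$, this distance is at most $\kappa$, and it stays so until the frame ends. By (3.1) the frame is legible. By (3.7), $E_{\ell+1}\le1+6L\le7L$.

(e) First let $k=1$. We show that every regular frame $\ell$ is free. It suffices to check (3.8) at a time $t\in J_\ell$ with $\chi>0$. At such a time,
$$(\ell\eta-1)v_1\le(t-1)v_1\le y_1(t)<4,$$
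so $\Delta(\ell\eta,\xi)\ge0$ by (A2). Thus $c_\ell-c_{\ell-m}\ge-6L\eta$ by (3.6), and regularity improves this to $c_\ell-c_{\ell-m}\ge3M\eta$. Since $|z-c_{\ell-m}|<3\delta$, the saturation term in $f_n$ equals $1$. So does $\alpha$, by Lemma 3.3. Hence (3.8) holds.

Now let $k\ge2$, and let the frames $\ell,\ell+1,\ell+2$ be regular. By (3.7), the difference $c_i-c_{i-m}$ changes by at most $12L\eta$ from one frame to the next. It therefore has the same sign in all three frames. Suppose that it is negative. The argument uses only (3.5), (3.7) and (3.8), so the positive case follows by reflection.

By (3.7), we can choose $i\in\{\ell,\ell+1\}$ such that $p=c_{i-m}$ and $p'=c_{i+1-m}$ satisfy $p'\ge p+2\eta$. Assume that frame $i$ is not free. Then $z<p+3\delta$ at some time in $J_i$. During $J_i$, equation (3.8) gives $\dot z<0$ at the level $p+3\delta$. Consequently,
$$z((i+1)\eta)\le p+3\delta\le p+\eta/2 .$$
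In the part of frame $i+1$ before $J_{i+1}$, we have $|w-p|\le\kappa+D\eta$. Whenever $z\in[p,p+\eta]$ during this time, it follows that $|z-w|\le2D\eta$, and hence $|\dot z|\le S$. Since $S\theta_{k-1}<\frac12$, the coordinate $z$ has no time to cross $[p+\eta/2,\,p+\eta]$.

Thus $z\le p+\eta\le p'-\eta$ at the start of $J_{i+1}$. During $J_{i+1}$, equation (3.8) gives $\dot z<0$ at the level $p'-\eta$, because $c_{i+1}\le p'-3M\eta$. Therefore $z\le p'-\eta<p'-3\delta$ throughout $J_{i+1}$, and frame $i+1$ is free. □

## 3.5 Error estimate

**Proof of Proposition 3.2** We use the following claim, whose proof is given at the end.

**Claim:** *All but $\mathcal O(\sqrt m)$ frames in $[1,P]$ are locked, and $E_\ell=\mathcal O(\sqrt m)$ for $m\le\ell\le Pm$.*

On $[0,1]$ the error is at most $\delta$, by Lemma 3.3 and (A1). For $t$ in a frame $\ell\ge m$, (3.5), (3.6) and the claim give
$$|z(t)-h_n(t,\xi)|\le(E_\ell+M+4L)\eta=\mathcal O(m^{-1/2}).$$
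Now let $i<n$. Within any frame, $x_i-h_i(\cdot,\xi)$ changes by at most $2L\eta$. In a locked frame, $\dot x_i$ equals the difference quotient in (3.3), with $q=q_\ell$, throughout $J_\ell$. The net change over a locked frame is therefore at most $2L\theta_{k-1}\eta+2L\sigma$. Summing over frames yields
$$|x_i(t)-h_i(t,\xi)|\le\frac{2LPD}M+2LPm\sigma+\mathcal O(m^{-1/2}).$$
The first term is less than $\varepsilon/2$. For large $m$, all errors are thus less than $\varepsilon$, uniformly in $\xi\in Q$.

We prove the claim by induction on the pass $k\ge1$. Assume that $E_{km}=\mathcal O(\sqrt m)$ and that only $\mathcal O(\sqrt m)$ frames of pass $k-1$ are not legible. For $k=1$, this follows from Lemma 3.3 and (3.6).

If $|c_\ell-c_{\ell-m}|<3M\eta$, then $|\Delta(\ell\eta,\xi)|\le4M\eta$ by (3.6). By (A3), the time $\ell\eta$ is then within $2\sqrt{M\eta}$ of a complex root of one of the $N$ quadratic polynomials of the pass. Only $\mathcal O(\sqrt m)$ indices have this property. Hence only $\mathcal O(\sqrt m)$ frames of pass $k$ are not regular.

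Divide the pass into triples of consecutive frames, and call a triple regular if its three frames are. Put $U_\ell=\lceil(E_\ell-7L)_+\rceil$. For a triple starting at $\ell$, there are three cases.

1. The triple is not regular. Then $U_{\ell+3}\le U_\ell+6M$ by Lemma 3.4(a).
2. The triple is regular and $U_\ell=0$. By (d), all three frames are locked and $U_{\ell+3}=0$.
3. The triple is regular and $U_\ell>0$. If one of $E_{\ell+1},E_{\ell+2},E_{\ell+3}$ is at most $7L$, then $U_{\ell+3}=0$ by (d). Otherwise (b), (c) and (e) give $E_{\ell+3}\le E_\ell+4D-5D$. In both situations, $U_{\ell+3}\le U_\ell-1$.

The nonnegative integer $U$ starts at $\mathcal O(\sqrt m)$ and can increase only in case 1, which occurs $\mathcal O(\sqrt m)$ times. Thus $U$ stays $\mathcal O(\sqrt m)$, and case 3 also occurs only $\mathcal O(\sqrt m)$ times. By (a), the bound on $E_\ell$ extends to the indices inside each triple. Since locked frames are legible, this completes the induction. □

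# Chapter 4. Expressivity

We now derive universal approximation of trajectories, show that its warm-up time is necessary, and then treat exact input-output maps. Define
$$
t_*=\begin{cases}2\tau,&n=1,\\ \tau,&n\ge2.\end{cases}
$$

## 4.1 Universal approximation of trajectories

**Theorem 4.1** *Let $n\ge1$, $\tau>0$ and $t_*<a\le T$. Let $K\subset\mathbb R^n$ be compact and let $H:[a,T]\times K\to\mathbb R^n$ be continuous. For every $\varepsilon>0$ there is a network $f$ such that the solutions of (2.1) satisfy*
$$|x^f(t,\xi)-H(t,\xi)|<\varepsilon\qquad\text{for all }(t,\xi)\in[a,T]\times K.$$

**Proof** Assume $\tau=1$ and $K\subset Q$. Choose an integer $P\ge\max\{2,T\}$. Extend $H$ to $[0,P]\times K$ by keeping it constant in time before $a$ and after $T$, and let $\omega$ be its uniform modulus of continuity in time. Choose $N$ with
$$t_*+2/N<a,\qquad \omega(1/N)+P/N^2<\varepsilon/4,$$
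and put $t_i=i/N$. Set
$$
(v,\bar t)=\begin{cases}(0,\ 2),&n=1,\\ (4Ne_1,\ 1+1/N),&n\ge2.\end{cases}
$$
For $t_i\le\bar t$, let $p_i(\xi)=\xi+\min\{t_i,1\}v$. For $t_i>\bar t$, let $p_i$ be a polynomial map within $\varepsilon/4$ of $H(t_i,\cdot)$ on $K$. For $t\in[t_i,t_{i+1}]$, define
$$
h(t,\xi)=N(t_{i+1}-t)\,p_i(\xi)+N(t-t_i)\,p_{i+1}(\xi)+\lfloor t_i\rfloor(t-t_i)(t_{i+1}-t)\,e_n .
$$
This map is Lipschitz on $[0,P]\times[-1,2]^n$ and satisfies (A1). On each $[t_i,t_{i+1}]\subset[1,P]$, the function $\Delta(\cdot,\xi)$ is an affine function plus $(t-t_i)(t_{i+1}-t)$, which gives (A3). The times in (A2) are exactly those in $[1,\bar t]$. There the affine part vanishes, so (A2) holds as well.

Every $t\in[a,T]$ lies in an interval $[t_i,t_{i+1}]$ with $t_i>\bar t$. Hence $|h-H|<\varepsilon/2$ on $[a,T]\times K$. Apply Proposition 3.2 and Lemma 2.1, each with tolerance $\varepsilon/4$. □

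If the target starts at the identity, the same construction also controls the warm-up period.

**Corollary 4.2** *Let $K\subset\mathbb R^n$ be compact, and let $H:[0,T]\times K\to\mathbb R^n$ be continuous with $H(0,\xi)=\xi$. Let $\omega$ be its uniform modulus of continuity in time. For all $\tau,\varepsilon>0$ there is a network $f$ with*
$$|x^f-H|<\omega(2\tau)+\varepsilon\qquad\text{on }[0,T]\times K.$$

**Proof** Assume $\tau=1$ and $K\subset Q$, and keep $H$ constant in time after $T$. The map $\tilde H(t,\xi)=H((t-2)_+,\xi)$ is within $\omega(2)$ of $H$. Repeat the preceding proof for $\tilde H$, taking $(v,\bar t)=(0,2)$ in every dimension. Now $p_i=\tilde H(t_i,\cdot)$ on $K$ for $t_i\le\bar t$. Thus $|h-\tilde H|<\varepsilon/2$ on all of $[0,T]\times K$, and we conclude as before. □

## 4.2 Necessity of the warm-up time

The next proposition shows that Theorem 4.1 fails for every $a<t_*$, and for $n=1$ also at $a=t_*$. The obstructions hold for arbitrarily large Lipschitz constants.

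**Proposition 4.3**

*(i) Let $n\ge1$ and $0\le a<\tau$. There is a smooth map $H$ on $[a,\tau]\times[-1,1]^n$ such that $\max|x^f-H|\ge\frac12$ for every field $f$.*

*(ii) Let $n=1$ and $\gamma(t)=\sin\big(\frac{7\pi}4(t/\tau-2)\big)$. Every field $f$ satisfies*
$$\max_{t\in[2\tau,5\tau],\ \xi\in[-2,2]}|x^f(t,\xi)-\gamma(t)|>\tfrac1{20}.$$

**Proof** Rescale time so that $\tau=1$.

(i) Put $a'=(a+1)/2$. Let $H$ be quadratic in $t$, with $H(a,\xi)=0$, $H(a',\xi)=\xi$ and $H(1,\xi)=e_1$. Suppose that $|x^f-H|<\frac12$ everywhere. Then
$$\xi\mapsto\xi-x^f(a',\xi)+x^f(a,\xi)$$
maps $[-1,1]^n$ into itself. By Brouwer's theorem, $x^f(a',\xi)=x^f(a,\xi)$ for some $\xi$. On $[0,1]$, this solution obeys the autonomous ordinary differential equation $\dot x=f(x,\xi)$. Uniqueness gives $x^f(1,\xi)=x^f(a',\xi)=x^f(a,\xi)$. This contradicts $|x^f(a,\xi)|<\frac12<|x^f(1,\xi)|$.

(ii) Suppose that the maximum is at most $\frac1{20}$. No solution starting in $[-2,2]$ is constant, so $f(\xi,\xi)$ has a strict constant sign on this interval. Assume first that it is positive, and write $\Phi(y)=x^f(1,y)$. A nonconstant solution of $\dot x=f(x,y)$, with $y$ fixed, cannot reach an equilibrium. Hence, for $y\in[-2,2]$,
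$$
\Phi(y)>y\qquad\text{and}\qquad f(u,y)>0\ \text{ for all }u\in[y,\Phi(y)].\tag{4.1}
$$
Consider the time interval on which the phase $\varphi=\frac{7\pi}4(t-2)$ runs from $\frac{5\pi}2$ to $\frac{8\pi}3$. It lies in $[3,5]$. On it, $\gamma(t)$ decreases from $1$ to $\sqrt3/2$, a drop of more than $\frac1{10}$, while $\gamma(t-1)=\sin(\varphi+\frac\pi4)\in(0.25,\,0.71)$. The solution $x=x^f(\cdot,0)$ therefore has $\dot x(t)<0$ at some time in this interval. The values $u_0=x(t)$ and $y_0=x(t-1)$ satisfy
$$0.2<y_0<0.76<u_0<2,\qquad f(u_0,y_0)<0.$$
By (4.1), $\Phi(y_0)<u_0$.

Let $\xi$ minimize $\Phi$ on $[y_0,\Phi(y_0)]\subset[-2,2]$. Then $[\xi,\Phi(\xi)]\subset[y_0,\Phi(y_0)]$. Every $y\in[\xi,\Phi(\xi)]$ thus satisfies $y\le\Phi(\xi)\le\Phi(y)$, and so $f(\Phi(\xi),y)>0$ by (4.1). For $t\in[1,2]$, the delayed state of the solution starting at $\xi$ lies in $[\xi,\Phi(\xi)]$. That solution therefore cannot fall below $\Phi(\xi)$ during $[1,2]$. We obtain $x^f(2,\xi)>0.2$, which contradicts $\gamma(2)=0$.

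If $f(\xi,\xi)$ is negative, replace $f$ by $-f(-x,-y)$ and $\gamma$ by $-\gamma$. Shift the phase interval by $\pi$. The corresponding times still lie in $[3,5]$, and the same argument applies. □

Part (i) also holds for several constant delays, with $\tau$ the smallest of them, because all delayed arguments equal $\xi$ on $[0,\tau]$. For $n\ge2$, adding longer delays therefore does not shorten the warm-up time.

## 4.3 Exact input-output maps

At a single output time no warm-up is needed, and the representation can be made exact.

**Theorem 4.4** *Let $n\ge1$ and $\tau,T>0$, and let $K\subset\mathbb R^n$ be compact. A map $H:K\to\mathbb R^n$ agrees with $x^f(T,\cdot)$ for some field $f$ if and only if it is Lipschitz.*

**Proof** Necessity was noted in Section 2.2. For the converse, assume $\tau=1$ and $K\subset Q$, and extend $H$ to a bounded $L$-Lipschitz map on $\mathbb R^n$. If $T\le1$, take $f(x,y)=(H(y)-y)/T$, as in [1, 5].

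Let $T>1$. We follow straight lines until shortly before $T$ and then bend them towards $H$. Choose $\nu$ with $0<2\nu<\min\{1,T-1\}$, and put $I=[T-2\nu,T]$. Choose $\lambda>0$ such that
$$A(t):=\lambda(t-1)-1\ge\max\{1,L\}\qquad(t\in I).$$
Then choose $R\ge\max\{2,\sup H_n\}$ with $\lambda\nu R\ge\lambda T+2$. Define
$$
X^0(t,\xi)=\xi+\lambda t_+(R-\xi_n)e_n,\qquad f^0(x,y)=\max\{\lambda(R-y_n),\ x_n-y_n\}\,e_n .
$$
For $\xi\in Q$, the function $X^0$ solves (2.1) with the field $f^0$. Indeed, the maximum equals $\lambda(R-\xi_n)$, and it is attained by the first entry for $t\le1$ and by the second for $t\ge1$.

Let $\beta(t)=((t-T+\nu)_+/\nu)^2$. On $[0,T]\times Q$, set
$$
X=(1-\beta)X^0+\beta H(\xi),\qquad Y(t,\xi)=X^0(t-1,\xi),\qquad W=\partial_tX-f^0(X,Y).
$$
Since $\nu<1$, $Y$ is the delayed state of $X$. The map $W$ is Lipschitz and vanishes for $t\le T-\nu$.

**Claim:** *There is a constant $C$ such that $|W(p)-W(p')|\le C\,|(X,Y)(p)-(X,Y)(p')|$ for all $p,p'\in[0,T]\times Q$.*

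Given the claim, $W$ is a Lipschitz function of $(X,Y)$, which extends to a field $f^1$. Then $X$ solves (2.1) on $[0,T]$ with $f=f^0+f^1$, and $X(T,\xi)=H(\xi)$.

To prove the claim, write $p=(t,\xi)$ and $p'=(t',\xi')$ with $t'\le t$. If $t\le T-\nu$, both values of $W$ vanish. If $t\ge T-\nu$ and $t'\le T-2\nu$, then
$$Y_n(p)-Y_n(p')\ge\lambda(T-\nu-1)(R-1)-1-\lambda(T-2\nu-1)R\ge1,$$
and the boundedness of $W$ suffices.

It remains to treat $t,t'\in I$. Let $\Omega=[0,1]^{n-1}\times[R+1,R+\lambda TR]$. On $I\times\Omega$, define the Lipschitz maps
$$
r=\frac{y_n-R}{A(t)},\qquad \Xi=(y_1,\dots,y_{n-1},R-r),\qquad \Gamma=(1-\beta)(y_n+\lambda r)+\beta H_n(\Xi).
$$
For $(t,\xi)\in I\times Q$ we have $Y_n-R=A(t)(R-\xi_n)$. Hence $Y\in\Omega$, $\xi=\Xi(t,Y)$ and $X_n=\Gamma(t,Y)$.

Fix $y\in\Omega$. Using $\partial_tr=-\lambda r/A$ and $H_n\le R\le y_n$, we obtain, for almost every $t$,
$$
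\partial_t\Gamma\le-\lambda r\left[\frac{(1-\beta)\lambda}A+\beta'-\frac{\beta L}A\right]
\le-\lambda r\left[\frac{1-\beta}T+\beta\right]\le-\frac1{T^2}.
$$
Here we used $\beta'\ge2\beta$, $L\le A\le\lambda T$ and $r\ge1/(\lambda T)$. Consequently,
$$
\frac{|t-t'|}{T^2}\le|\Gamma(t,Y(p))-\Gamma(t',Y(p))|\le|X_n(p)-X_n(p')|+\operatorname{Lip}(\Gamma)\,|Y(p)-Y(p')|.
$$
Thus on $I\times Q$ the time $t$ is a Lipschitz function of $(X,Y)$. So is $\xi=\Xi(t,Y)$, and hence so is $W$. □

# Chapter 5. Summary and future work

## 5.1 Summary

For constant histories with values in a compact set, an autonomous NDDE with one fixed delay needs no additional state to be universal. Lipschitz fields represent every Lipschitz input-output map exactly, at any positive terminal time. Networks approximate every continuous family of trajectories on compact time intervals after a sharp warm-up time. That time is one delay in dimension at least two and two delays in dimension one.

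## 5.2 Future work

The field of Chapter 3 distinguishes finely spaced codes, so its Lipschitz constant is large. We have not estimated the width needed for a given accuracy, and we make no claim that training finds such fields. Theorems 4.1 and 4.4 use different fields, and we do not know whether one field can both track an arbitrary target and attain its terminal values exactly. The boundary case $a=\tau$ for $n\ge2$ also remains open, as do versions for unbounded time intervals and non-constant histories.
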